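# Exact moment conditions for an identification algorithm with filtering

Claude

*Autonomous unpublished manuscript*

The stochastic gradient algorithm with filtered directions (the stochastic heavy ball method) is studied for a stable ARX system with at least one autoregressive term. The noise and the input form an i.i.d. sequence with zero mean and finite nonsingular covariance. When the stepsize and the coefficient of filtering are proportional to $k^{-\beta}$, $0<\beta<1$, the estimates converge with probability 1 if and only if this sequence has a finite moment of order $4/(3\beta)$. Otherwise they are unbounded. Exact conditions are also found for the rates $o(k^{-\gamma})$, $0\le\gamma<\beta/2$. For coefficients of filtering proportional to $k^{-\lambda}$, $\beta\le\lambda<1$, the least sufficient moment order is determined. A suitable $\lambda$ brings this order, for convergence, below 4.

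## 1. Introduction

Let $\hat\theta$ be the unknown parameter vector of a linear dynamic system, and let $\eta_{k+1}$ be the negative stochastic gradient of half the squared prediction error at the estimate $\theta_k$. Gondzio [3] considered the algorithm with no filtering

$$\theta_{k+1}=\theta_k+\tau_k\eta_{k+1}\tag{1}$$

and the algorithm with filtering

$$\theta_{k+1}=\theta_k+\tau_kd_k,\qquad d_{k+1}=d_k+\mu_k(\eta_{k+1}-d_k).\tag{2}$$

His main result is that (2) converges to $\hat\theta$ wp1 (with probability 1) when, for some $\alpha,p>0$,

$$\mu_k=\alpha\tau_k,\quad 0<\tau_{k+1}\le\tau_k,\quad \sum\tau_k=\infty,\quad \sum\tau_k^p<\infty,\quad \limsup_k\Big|\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big|<\infty.\tag{3}$$

The noises in [3] are described as having finite variances, but the proof uses Ljung's conditions [11], which require moments of every order. We determine how many moments are needed.

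Let $w_k$ be the vector of the noise and the input. As specified in section 3.1, these vectors are i.i.d. with zero mean and finite nonsingular covariance, and the system is stable and has an autoregressive part. Besides (3) we consider the gains

$$\tau_k=\tau_1k^{-\beta},\qquad \mu_k=\mu_1k^{-\lambda},\qquad \tau_1,\mu_1>0,\quad 0<\beta\le\lambda<1.\tag{4}$$

The case $\lambda=\beta$ belongs to (3), and a larger $\lambda$ gives the filter a longer memory. For $0\le\gamma<\beta/2$ put

$$q_0=\frac{4\lambda}{\beta+\lambda},\qquad q=\frac{4}{2\beta+\lambda-2\gamma}.\tag{5}$$

We shall prove the following facts about algorithm (2).

- Under (3), a moment of order $\max\{2,4p/3\}$ suffices for convergence wp1 (Theorem 1). For $p>3/2$ this order cannot be lowered.
- Under (4), if $E|w|^{q_0}<\infty$, then $k^\gamma(\theta_k-\hat\theta)\to0$ wp1 **if and only if** $E|w|^q<\infty$ (Theorem 2).
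- For $\lambda>\beta$, no moment of order below $q_0$ guarantees even bounded estimates (Theorem 3).

For $\lambda=\beta$ we have $q_0=2$, so Theorem 2 covers every noise law of finite variance. In particular, finite variance alone does not ensure convergence when $\lambda=\beta<2/3$.

Algorithms of type (2) go back to Gupal and Bazhenov [4]. Convergence wp1 and its rates for stochastic heavy ball methods are studied in [2], [10] and [14], for conditionally unbiased gradients under second moment assumptions. Tracking by a normalized version with constant gains is studied in [6].

The closest results on the balance between moments and stepsizes concern general stochastic approximation. Nguyen et al. [12] prove convergence when $\sum\tau_k^p<\infty$ and the noise is a martingale difference with a conditional $p$-th moment. In identification the gradient is quadratic in the data, so such a condition corresponds to $2p$ moments of $w$, against our $4p/3$. Moreover, the gradient noise here is not a martingale difference. Lauand and Meyn [9] admit Markovian noise and all $\beta\in(0,1)$, under assumptions that give moments of every order. Kouritzin and Sadeghi [7] derive the rate $o(k^{-\gamma})$ for (1) from strong laws with normalization $k^{\beta-\gamma}$. For the products of the regressors such a law requires $2/(\beta-\gamma)$ moments of $w$, which is more than $q$. We know of no earlier necessary and sufficient moment condition for (2) in this problem.

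Section 2 presents the tools, section 3 contains the theorems, and section 4 compares the choices of the filter. The basic drift inequality is proved in the appendix.

## 2. Lyapunov function method

A quadratic Lyapunov function cannot detect the exact moment order, so we shall compose it with a function chosen for the given noise law.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors. We write $E_k$, $P_k$ for conditioning on the past $\mathcal F_k$, and $E[X;\mathcal A]=E(X\mathbf 1_{\mathcal A})$.

Fix $S\ge1$. Let $\mathcal C$ be the class of positive $C^2$ functions on $(0,\infty)$, extended by $f(0)=0$, such that

$$\tfrac14f(v)\le vf'(v)\le Sf(v),\qquad v^2|f''(v)|\le2S^2f(v).\tag{6}$$

It contains $v^s$ for $1/4\le s\le S$. It is closed under dilations of the argument and under convergent positive mixtures. Its members satisfy

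$$f(tv)\le\max\{t^{1/4},t^S\}f(v).\tag{7}$$

Put $\omega(t)=\min\{t,t^2\}$. Then $\omega(t_1+t_2)\le4\omega(t_1)+4\omega(t_2)$.

**LEMMA 1.** *Let $f\in\mathcal C$, $v>0$, $\zeta\ge0$, $|\Delta|\le2\zeta\sqrt v$ and $0\le v'\le v+\Delta+\zeta^2$. Put $t=\zeta/\sqrt v$. For $\iota\in\{0,1\}$,*

$$\iota f(v')\le f(v)+f'(v)\Delta+Cf(v)\omega(t)+C\iota f(\zeta^2)\mathbf 1_{\{t>1/4\}},$$

*where $C$ depends only on $S$.*

*Proof.* If $t\le1/4$, then $|\Delta+\zeta^2|\le9v/16$, and the claim follows from Taylor's formula, (6) and (7). If $t>1/4$, then $v'\le25\zeta^2$ and $|f'(v)\Delta|\le8Sf(v)\omega(t)$. ∎

We use two standard facts. First, let $W_k,\rho_k\ge0$ be adapted and $E_kW_{k+1}\le(1-\delta_k)W_k+\rho_k$, with numbers $\delta_k\in[0,1]$. Then

$$\varepsilon P\Big(\max_{j\le k\le j'}W_k\ge\varepsilon\Big)\le EW_j+\sum_{j\le k<j'}E\rho_k.\tag{8}$$

If also $\sum\delta_k=\infty$ and $\sum E\rho_k<\infty$, then $W_k\to0$ wp1 (Robbins and Siegmund [13]).

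Second, by Lévy's lemma [5], adapted events occur infinitely often at almost every point where the sum of their conditional probabilities, each given the preceding $\sigma$-field, diverges.

The divergence proofs also need a deterministic fact about a weakly damped oscillator.

**LEMMA 2.** *Let $\kappa^2\le\mu\le C\kappa$, $c/\kappa\le m\le C/\mu$, $c\le\varsigma\le C$ and $\kappa/2\le\kappa_i\le\kappa$. Suppose that, for $0\le i<m$,*

$$a_{i+1}=a_i-\varsigma\kappa_ib_i+O(\mu)(|a_i|+|b_i|),\qquad b_{i+1}=b_i+\kappa_ia_i+O(\mu)|b_i|.$$

*If $\kappa$ is small enough, then $|a_i|+|b_i|\asymp|a_0|+|b_0|$ for all $i\le m$. Moreover, $|b_i|\ge c'(|a_0|+|b_0|)$ for at least $c'm$ indices, with a constant $c'>0$.*

*Proof.* Let $|a_0|+|b_0|=1$. Each step multiplies $a_i^2+\varsigma b_i^2$ by $1+O(\mu)$, which gives the first claim. Both coordinates therefore change by $O(\kappa)$ per step.

Fix a small $\delta>0$. While $|b_i|\le\delta$, the coordinate $a_i$ stays away from zero and keeps its sign, so $b_i$ moves in one direction by at least $c\kappa$ per step. Hence every interval of $\lceil C\delta/\kappa\rceil$ indices contains one with $|b_i|>\delta$, and so at least $c\delta/\kappa$ with $|b_i|\ge\delta/2$. For small $\delta$, disjoint intervals of this length cover half of $[0,m]$. ∎

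## 3. Analysis of the algorithm

### 3.1. The problem formulation

The system is

$$y_k+\hat a_1y_{k-1}+\dots+\hat a_ny_{k-n}=\hat b_1u_{k-1}+\dots+\hat b_lu_{k-l}+e_k,\qquad n\ge1,\ l\ge0,\tag{9}$$

and $\hat\theta=(\hat a_1,\dots,\hat a_n,\hat b_1,\dots,\hat b_l)^T$. The following assumptions hold throughout.

**A1:** All zeros of $z^n+\hat a_1z^{n-1}+\dots+\hat a_n$ lie in the open unit disc.

**A2:** The vectors $w_k=(e_k,u_k)^T$ (or $w_k=e_k$ if $l=0$) are i.i.d. copies of a vector $w$ with zero mean and finite positive definite covariance $\Sigma$.

The initial values of the system and of the algorithm are arbitrary constants, and $\mathcal F_k=\sigma(w_i:i\le k)$. The regressor and the direction in (2) are

$$\phi_k=(-y_k,\dots,-y_{k-n+1},u_k,\dots,u_{k-l+1})^T,\qquad \eta_{k+1}=\phi_k(y_{k+1}-\theta_k^T\phi_k).$$

By (9),

$$\phi_{k+1}=F\phi_k+Jw_{k+1},\tag{10}$$

where $F$ has spectral radius below 1 and $|Jw|=|w|$. The last $n+l$ vectors $w_i$ can steer $\phi_k$ to any value. So the solution of $G=FGF^T+J\Sigma J^T$ is positive definite. Put

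$$M_k=1+|w_k|^2,\qquad M=1+|w|^2,\qquad R_k=1+|\phi_k|^2,\qquad B_{k+1}=\sqrt{R_kM_{k+1}}.$$

Then $R_{k+1}\le C_0B_{k+1}^2$ for a constant $C_0$. Also $|\phi_k|\le C(1+\sum_{i<k}\varrho^i|w_{k-i}|)$ with $\varrho<1$, and $\phi_k$ is independent of $w_{k+1}$. Hence all $B_k$ are stochastically dominated by one variable $B$ that has every moment which $|w|$ has. The same holds for $k>j$ conditionally on $\mathcal F_j$, provided $|\phi_j|$ is bounded by a fixed constant.

### 3.2. Error equations

Let

$$x_k=\theta_k-\hat\theta,\quad \alpha_k=\mu_k/\tau_k,\quad h_k=d_k/\sqrt{\alpha_k},\quad \kappa_k=\sqrt{\tau_k\mu_k},\quad \chi_k=\sqrt{\alpha_k/\alpha_{k+1}}\ge1.$$

Algorithm (2) becomes

$$x_{k+1}=x_k+\kappa_kh_k,\qquad h_{k+1}=\chi_k\big[(1-\mu_k)h_k+\kappa_k\phi_k(e_{k+1}-\phi_k^Tx_k)\big].\tag{11}$$

Under (3) we set $q_0=2$. For both classes of gains $\alpha_k$ is bounded, $2\le q_0<4$, and

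$$\chi_k=1+o(\mu_k),\quad \frac{\kappa_{k+1}}{\kappa_k}=1+O(\mu_k),\quad \mu_k=O(\kappa_k),\quad \kappa_k^2=o(\mu_k),\quad \kappa_k^{q_0/2}\asymp\mu_k.$$

If $E|w|^{q_0}<\infty$, dominated convergence gives

$$E\,\omega(\kappa_kM)=o(\kappa_k^{q_0/2})=o(\mu_k).\tag{12}$$

For $z=(x,g)$ define

$$A_k=\begin{bmatrix}I&\kappa_kI\\-\chi_k\kappa_kG&\chi_k(1-\mu_k)I\end{bmatrix},\qquad \|z\|_k^2=2x^TGx+|g|^2+|g+\sqrt{\alpha_k}\,x|^2.$$

This is the usual heavy ball energy with a cross term (compare [2]). The norms $\|\cdot\|_k$ are uniformly equivalent to the Euclidean norm. Expanding the squares, we get for large $k$

$$\|A_kz\|_{k+1}^2=\|z\|_k^2-2\mu_k(|g|^2+x^TGx)+o(\mu_k)|z|^2\le(1-c\mu_k)\|z\|_k^2.\tag{13}$$

The dependence of the regressors is removed by the Poisson equation technique [1], [8]. Put

$$U_k=\sum_{i\ge0}F^i(\phi_k\phi_k^T-G)(F^T)^i,\qquad \bar U_k=E_kU_{k+1},\qquad D_{k+1}=U_{k+1}-\bar U_k.$$

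By (10),

$$\phi_k\phi_k^T-G=U_k-\bar U_k,\qquad |U_k|+|\bar U_k|\le CR_k,\qquad |D_{k+1}|\le C(M_{k+1}+B_{k+1}).$$

Let $g_k=h_k-\kappa_kU_kx_k$ and $z_k=(x_k,g_k)$. Substitution in (11) gives

$$z_{k+1}=A_kz_k+r_k+\xi_{k+1},\tag{14}$$

$$r_k=\begin{bmatrix}\kappa_k^2U_kx_k\\ \bar U_k(\chi_k\kappa_kx_k-\kappa_{k+1}x_{k+1})-\chi_k\mu_k\kappa_kU_kx_k\end{bmatrix},\qquad
\xi_{k+1}=\begin{bmatrix}0\\ \chi_k\kappa_k\phi_ke_{k+1}-\kappa_{k+1}D_{k+1}x_{k+1}\end{bmatrix}.$$

Since $x_{k+1}$ is $\mathcal F_k$-measurable, so is $r_k$, and $E_k\xi_{k+1}=0$. From $|h_k|\le C(1+\kappa_kR_k)|z_k|$ we obtain $|r_k|\le C\kappa_k^2R_k(1+\kappa_kR_k)|z_k|$. Define

$$\bar L_k=\frac1{\kappa_k\sqrt{\tau_k}},\qquad \nu_k=\mu_k\sqrt{\tau_k}.$$

On $\{R_k\le C_0\bar L_k\}$ we then have

$$|r_k|\le C\nu_kR_k|z_k|,\qquad \nu_kR_k\le C,\qquad |x_{k+1}|\le C|z_k|.\tag{15}$$

Let $Q_k=\sum_{i\ge0}|F^i\phi_k|^2$. For $f\in\mathcal C$ our Lyapunov function is

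$$W_k=e^{K'\nu_kQ_k}f(V_k),\qquad V_k=\tau_k+\|z_k\|_k^2+K\kappa_k^2Q_k.$$

**LEMMA 3.** *Assume (3) or (4), and $E|w|^{q_0}<\infty$. For each $S$ there are positive constants $K,K',c_1,C_1,k_0$ with the following property. Suppose that $k\ge k_0$, $0<L_k\le\bar L_k$, $f\in\mathcal C$ and*

$$E\big[f(\kappa_k^2M^2v);\ c_1/\kappa_k<M\le L_k\big]\le c_1\mu_kf(v)\quad\text{for all }v>0.\tag{16}$$

*Then on $\{R_k\le C_0\bar L_k\}$ we have $f(V_k)\le W_k\le C_1f(V_k)$ and*

$$E_k[W_{k+1};B_{k+1}^2\le L_k]\le(1-c_1\mu_k)W_k+\rho_k,$$

*where*

$$\rho_k=C_1\mu_kf(\tau_k)+C_1E_k\big[f(\kappa_k^2B_{k+1}^2);\ c_1/\mu_k<B_{k+1}^2\le L_k\big].$$

The proof is in the appendix. To apply the lemma, take a large starting time $j$ and an event $\mathcal A_j\in\mathcal F_j$ on which $R_j\le C_0\bar L_j$ and $V_j$ is bounded. For $j\le k\le\infty$ let

$$\mathcal A_k=\mathcal A_j\cap\{B_{i+1}^2\le L_i\text{ for }j\le i<k\},$$

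and put $\tilde W_k=W_k\mathbf 1_{\mathcal A_k}$. On $\mathcal A_k$ we have $R_k\le C_0\bar L_k$. So, whenever (16) holds,

$$E_k\tilde W_{k+1}\le(1-c_1\mu_k)\tilde W_k+\rho_k.\tag{17}$$

If $\sum P(B^2>L_k)<\infty$, then countably many events $\mathcal A_\infty$, with arbitrarily large starting times, cover almost all paths. It then suffices to prove convergence on one such event.

We record one consequence. Assume (4), $q_0/4\le s\le S$ and $E|w|^{4s}<\infty$, and take $f(v)=v^s$. The left side of (16) is at most $v^s\kappa_k^{2s}E[M^{2s};\kappa_kM>c_1]=o(\mu_k)v^s$. Since $2s\ge1$,

$$E\rho_k\le C\mu_k\tau_k^s+C\tau_k^sE(\mu_kB^2)^{2s}\le C\mu_k\tau_k^s.$$

As $\tau_{k+1}/\tau_k=1-o(\mu_k)$, induction in (17) yields

$$E[V_k^s;\mathcal A_k]\le C\exp\Big(-c_1\sum_{i=j}^{k-1}\mu_i\Big)E[V_j^s;\mathcal A_j]+C\tau_k^s.\tag{18}$$

### 3.3. Convergence of the algorithm

**THEOREM 1.** *Assume A1, A2 and (3). If $E|w|^{\max\{2,4p/3\}}<\infty$, then algorithm (2) gives $\theta_k\to\hat\theta$ wp1.*

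*Proof of Theorem 1.* Increasing $p$ if necessary, we may assume $p\ge3/2$. Take $f(v)=v^{p-1}$, $S=p$ and $L_k=\bar L_k\asymp\tau_k^{-3/2}$. Markov's inequality of order $4p/3$ gives $\sum P(B^2>L_k)\le C\sum\tau_k^p<\infty$.

The left side of (16), divided by $f(v)$, is at most

$$\kappa_k^{2p-2}L_k^{4p/3-2}E[M^{2p/3};\kappa_kM>c_1]=o(\tau_k).$$

So (16) holds for large $k$.

Next consider the second term of $E\rho_k$. Write $B_{k+1}^{2p-2}=B_{k+1}^{4p/3}B_{k+1}^{2p/3-2}$. Bound the last factor using $B_{k+1}^2>c_1/\mu_k$ if $p\le3$, and using $B_{k+1}^2\le L_k$ if $p>3$. This gives $C\tau_k^{5p/3-1}$ and $C\tau_k^{(3p-1)/2}$, respectively. In both cases $E\rho_k\le C\tau_k^p$.

By (17) and the Robbins–Siegmund theorem, $\tilde W_k\to0$ wp1. Hence $x_k\to0$ wp1. ∎

**THEOREM 2.** *Assume A1, A2 and (4). Let $0\le\gamma<\beta/2$, define $q_0$ and $q$ by (5), and suppose that $E|w|^{q_0}<\infty$. For algorithm (2):*

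*(a) if $E|w|^q<\infty$, then $k^\gamma(\theta_k-\hat\theta)\to0$ wp1;*

*(b) if $E|w|^q=\infty$, then $\limsup_k k^\gamma|\theta_k-\hat\theta|=\infty$ wp1.*

Part (b) is proved in section 3.4. A pure power $f$ does not reach the exact order $q$, so part (a) will be proved as follows:

- on each block $[N,2N]$ we build a function $f_N$ that accounts for any number of large observations;
- we check that $f_N$ satisfies (16);
- we show that the resulting bounds (8) are summable over $N=2^i$.

*Proof of Theorem 2(a).* As $\gamma\uparrow\beta/2$, the order $q$ increases to $4/(\beta+\lambda)>q_0$. Increasing $\gamma$ if necessary, we may therefore assume $q\ge q_0$. Put

$$s=q/4\ge1/2,\qquad L_k=k^{-\gamma}\bar L_k\asymp k^{2/q},\qquad \sigma_k=k^{2\gamma}\tau_k.$$

Then $\sum P(B^2>L_k)<\infty$, the sequence $\sigma_k$ is a negative power of $k$ up to a constant factor, and

$$(\kappa_k^2\sigma_k)^s\asymp1/k.\tag{19}$$

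Choose $S>s$ so large that $k\mu_k\sigma_k^S$ and $k(k^\gamma\sqrt{\mu_k})^S$ decay as powers of $k$. This is possible because $\gamma<\beta/2\le\lambda/2$. Fix the events $\mathcal A_k$. Below, $N$ runs over large powers of 2.

*Construction of $f_N$.* The function $f_0(v)=v^S(1+v)^{1/4-S}$ belongs to $\mathcal C$, and

$$f_0(v)=v^s\varphi(v),\qquad \varphi(v)\le\min\{v^{S-s},v^{1/4-s}\}\le1.$$

Let $\Lambda=2/c_1$ and $C_2=\sup_k\kappa_k^{2s}/\mu_k<\infty$. Choose $M_0$ with $\Lambda C_2E[M^{2s};M>M_0]\le1/2$. Let $\Pi_i$ be the product of $i$ independent copies of $M\mathbf 1_{\{M>M_0\}}$, with $\Pi_0=1$. Define

$$f_N(v)=\sum_{i\ge0}\Big(\frac\Lambda{\mu_N}\Big)^iE\,f_0\big(N^{2\gamma}\kappa_N^{2i}\Pi_i^2v\big).$$

The $i$-th term is at most $\vartheta_N^i(N^{2\gamma}v)^s$, where

$$\vartheta_N=\Lambda\kappa_N^{2s}\mu_N^{-1}E[M^{2s};M>M_0]\le1/2.$$

Thus $f_N\in\mathcal C$, $f_N(v)\le2(N^{2\gamma}v)^s$, and

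$$0\le f_N(v)-f_0(N^{2\gamma}v)\le C\kappa_N^{2s}\mu_N^{-1}(N^{2\gamma}v)^s.\tag{20}$$

*Condition (16).* For $N\le k<2N$ and large $N$, shifting the index of the series gives

$$E[f_N(\kappa_k^2M^2v);\kappa_kM>c_1]\le E[f_N(\kappa_N^2M^2v);M>M_0]\le\frac{\mu_N}\Lambda f_N(v)\le c_1\mu_kf_N(v).$$

So (17) holds on the block with $f=f_N$. By (8) and (18), for each $\varepsilon>0$,

$$f_0(\varepsilon)\,P\Big(\mathcal A_\infty\cap\Big\{\max_{N\le k\le2N}N^{2\gamma}V_k\ge\varepsilon\Big\}\Big)\le C\sigma_N^s+CN\mu_Nf_N(\tau_N)+CZ_N,\tag{21}$$

where

$$Z_N=\sum_{k=N}^{2N-1}E\big[f_N(\kappa_k^2B_{k+1}^2);\ c_1/\mu_k<B_{k+1}^2\le L_k\big].$$

*Summation.* The terms $\sigma_N^s$ are summable over $N$.

In $N\mu_Nf_N(\tau_N)$, the term $i=0$ is at most $N\mu_N\sigma_N^S$, which is summable. By (19), the term with index $i\ge1$ is at most

$$C(\Lambda C_2)^iE\big[\Pi_i^{2s}\varphi(\kappa_N^{2i}\sigma_N\Pi_i^2)\big].$$

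For fixed $i$ and $\Pi_i>0$, the arguments of $\varphi$ form a geometric sequence as $N$ doubles, with ratio at most $2^{-(\beta-2\gamma)}$. The sum of the values of $\varphi$ is therefore bounded by a constant independent of $i$ and $\Pi_i$. Summing first over $N$ and then over $i$, we get at most $C\sum_i2^{-i}$.

Finally, $N^{2\gamma}\kappa_N^2L_N=N^\gamma\sqrt{\mu_N}$. So (19) and (20) give

$$Z_N\le CN(N^\gamma\sqrt{\mu_N})^S+C\mu_N^{s-1}E[B^{2s};\mu_NB^2>c_1].$$

The first term is summable. Since $s\ge1/2$, we have $\mu_N^{s-1}\le C\mu_N^{-s}$. The geometric sum of $\mu_N^{-s}$ over those $N$ with $\mu_NB^2>c_1$ is at most $CB^{2s}$. Hence the second terms add up to at most $CEB^{4s}=CEB^q<\infty$.

The right side of (21) is thus summable. By the Borel–Cantelli lemma, $k^{2\gamma}V_k\to0$ wp1 on $\mathcal A_\infty$, which proves (a). ∎

### 3.4. Divergence of the algorithm

Assume the hypotheses of Theorem 2(b). We keep the notation $L_k=k^{-\gamma}\bar L_k\asymp k^{2/q}$. For a large integer $N$, write $\tau,\mu,\kappa$ for $\tau_N,\mu_N,\kappa_N$, and put $m=\lceil\mu^{-1}\log^2N\rceil=o(N)$.

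We first show that, with probability bounded away from zero, the error has order $\sqrt\tau$ in any given direction. We then show that one large observation amplifies it.

**LEMMA 4.** *For every $C_3$ there are $c_*,C_*>0$ such that the following holds for large $N$. Let $N\le j$ and $j+m\le k\le j+2m\le2N$. On the event $\{|x_j|+|x_{j+1}|\le N,\ |\phi_j|\le C_3\}$, for every unit vector $v$,*

$$P_j\big(|v^Tx_k|\ge c_*\sqrt\tau,\ \ |x_k|+|h_k|\le C_*\sqrt\tau,\ \ |\phi_k|\le C_*\big)\ge c_*.$$

*Proof.* We work conditionally on $\mathcal F_j$. The symbols $O_P$ and $o_P$ are uniform in $j,k,v$ and on the stated event.

*Upper bound.* Use Lemma 3 with truncation levels $\bar L_i$, with $S=1$ and with exponent $s=q_0/4$. By (11), $V_j\le CN^4$. Also

$$P_j(\mathcal A_k^c)\le Cm\bar L_N^{-q_0/2}\le C\tau^{q_0/4}\log^2N\to0.$$

Let $k'=k-\lfloor1/\mu\rfloor\ge j+m/2$. By (18), $E_j[V_{k'}^s;\mathcal A_{k'}]\le C\tau^s$. Then (8) gives $\max_{k'\le i\le k}V_i=O_P(\tau)$. Since $\phi_k=O_P(1)$, it follows that $|x_k|+|h_k|=O_P(\sqrt\tau)$.

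*Approximation.* The products $\Phi_i=A_{k-1}\cdots A_i$, with $\Phi_k=I$, are bounded by (13). By (14),

$$z_k=\Phi_{k'}z_{k'}+\sum_{i=k'}^{k-1}\Phi_{i+1}(r_i+\xi_{i+1}).$$

Multiply $r_i$ and the part of $\xi_{i+1}$ containing $D_{i+1}$ by the indicator of the event $\mathcal A_i\cap\{V_i\le T\tau\}\in\mathcal F_i$. If $T$ is large, this changes nothing outside an event of small probability.

By (15), the modified terms $r_i$ contribute $O(\tau)$ in mean. The modified terms with $D_{i+1}$, divided by $\sqrt\tau$, are martingale differences $Y_i$, and (12) gives $\sum E_j\omega(|Y_i|)\to0$. Splitting each $Y_i$ at $|Y_i|=1$ and centring both parts, we get

$$E_j\Big|\sum Y_i\Big|\le\Big(\sum E_j\omega(|Y_i|)\Big)^{1/2}+2\sum E_j\omega(|Y_i|)\to0.$$

Consequently

$$v^Tx_k=y+\mathcal S+o_P(\sqrt\tau),\qquad \mathcal S=\sum_{i=k'}^{k-1}\chi_i\kappa_i(X_{i+1}v)^T\phi_ie_{i+1}.$$

Here $y$ is $\mathcal F_{k'}$-measurable, and $X_i$ is the upper right block of $\Phi_i$, a polynomial in $G$.

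*Lower bound.* On an eigenvector of $G$, the first row of $\Phi_i$ satisfies the recursion of Lemma 2 as $i$ decreases from $k$, starting from $(1,0)$. Diagonalizing $G$, we obtain $\sum_i|X_{i+1}v|^2\ge c/\mu$. Since the $X_i$ are bounded, also $\sum_i|X_{i+1}v|\ge c/\mu$.

Now condition on $\mathcal F_{k'}$, on an event $\{|\phi_{k'}|\le C\}$ of $P_j$-probability at least $1/2$. Then $\|\mathcal S\|_2\le C\kappa/\sqrt\mu=C\sqrt\tau$.

For $i\ge k'+n+l$ we have $E_{k'}|a^T\phi_i|\ge c|a|$ for all vectors $a$. Indeed, the last $n+l$ vectors $w$ contribute to $\phi_i$ an independent centred summand with a fixed nondegenerate law, and $E|y'+Y|\ge E|Y|/2$ for every centred $Y$ and constant $y'$. By the Cauchy–Schwarz inequality, the quadratic variation $[\mathcal S]$ satisfies

$$E_{k'}[\mathcal S]^{1/2}\ge c\kappa\sqrt\mu\sum_iE_{k'}\big|(X_{i+1}v)^T\phi_i\,e_{i+1}\big|\ge c\sqrt\tau.$$

Burkholder's inequality $\|\mathcal S\|_{3/2}\ge c\|[\mathcal S]^{1/2}\|_{3/2}$ (see [5]) gives $\|\mathcal S\|_{3/2}\ge c\sqrt\tau$. As $\mathcal S$ is centred,

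$$\|y+\mathcal S\|_{3/2}\ge c(|y|+\sqrt\tau),\qquad \|y+\mathcal S\|_2\le C(|y|+\sqrt\tau).$$

The Paley–Zygmund inequality now shows that $|y+\mathcal S|\ge c\sqrt\tau$ with probability at least $c$. It remains to take $c_*$ small and $C_*$ large. ∎

**LEMMA 5.** *There are $\delta,c_2\in(0,1)$ such that the following holds for every $T\ge1$ and all sufficiently large $N$, depending on $T$. Let $\ell=\lfloor\delta/\kappa\rfloor$ and $N\le k\le2N-\ell$. On the event*

$$\begin{gathered}|x_k|+|h_k|\le C_*\sqrt\tau,\qquad |\phi_k|\le C_*,\\ TL_N<|w_{k+1}|^2\le TL_{2N},\qquad |x_k^TJw_{k+1}|\ge c_*|w_{k+1}|\sqrt\tau,\end{gathered}\tag{22}$$

*we have $P_{k+1}(|x_{k+\ell}|\ge c_2TN^{-\gamma})\ge1/2$.*

*Proof.* Write $w=w_{k+1}$ and $H=\kappa|w|^2\sqrt\tau\asymp TN^{-\gamma}$. As $N\to\infty$,

$$\kappa|w|^2\to\infty,\qquad \tau|w|^2\to\infty,\qquad \kappa^2|w|^2\to0.$$

In particular $\sqrt\tau=o(H)$ and $\kappa|w|=o(H)$. For $k\le j\le k+\ell$, equation (11) gives

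$$h_j=\Gamma_{k,j}h_k+\sum_{i=k}^{j-1}\Gamma_{i+1,j}\chi_i\kappa_i\phi_i(e_{i+1}-\phi_i^Tx_i),\qquad \Gamma_{i,j}=\prod_{t=i}^{j-1}\chi_t(1-\mu_t)\asymp1.$$

We have $E_{k+1}|\phi_{k+i}|^2\le C(\varrho^i|w|^2+1)$. Use Markov's inequality, and Doob's inequality after writing $\Gamma_{i+1,j}=\Gamma_{k,j}/\Gamma_{k,i+1}$. With conditional probability at least $1/2$, the following three bounds then hold together:

$$\kappa\sum_{i<\ell}|\phi_{k+i}|^2\le C\kappa|w|^2,\qquad \kappa^2\sum_{i<\ell}i|\phi_{k+i}|^2\le C\delta^2,$$

$$\max_j\Big|\sum_{i=k}^{j-1}\Gamma_{i+1,j}\chi_i\kappa_i\phi_ie_{i+1}\Big|\le C(\kappa|w|+\sqrt\kappa)=o(H).$$

The constants $C$ do not depend on $\delta$ or $T$.

Let $\bar h=\max_{k\le j\le k+\ell}|h_j|$. Since $|x_{k+i}-x_k|\le i\kappa\bar h$,

$$\Big|h_j+\sum_{i=k}^{j-1}\Gamma_{i+1,j}\chi_i\kappa_i\phi_i\phi_i^Tx_k\Big|\le C\delta^2\bar h+o(H).$$

The sum on the left has norm at most $CH$, so $\bar h\le CH$ for small $\delta$.

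Take the inner product with $x_k/|x_k|$. Every term of the sum becomes nonnegative. By (10) and (22), $|\phi_{k+1}^Tx_k|\ge c_*|w|\sqrt\tau/2$, so the term $i=k+1$ is at least $cH$. For a small fixed $\delta$ we thus have $-x_k^Th_j/|x_k|\ge cH$ for $k+2\le j\le k+\ell$. Summing the increments $\kappa_jh_j$ gives $|x_{k+\ell}|\ge c\delta H$. ∎

*Proof of Theorem 2(b).* Fix $T\ge1$ and let $\pi_N=P(TL_N<|w|^2\le TL_{2N})$. Since $E|w|^q=\infty$ and $L_N\asymp N^{2/q}$,

$$\sum_{N=2^i}N\pi_N=\infty.\tag{23}$$

On the other hand $\pi_N\le CL_N^{-q_0/2}\le C\mu(N^{2\gamma}\tau)^{q_0/4}$, so $m\pi_N\to0$.

Place $\lfloor N/(4m)\rfloor$ consecutive windows $[j_0,j_0+4m]$ in $[N,2N]$. Call a window *bad* if $|x_i|\ge c_2TN^{-\gamma}$ at one of its points. Suppose that $|\phi_{j_0}|\le N$, and put $j=j_0+m$. For a suitable constant $C_3$ we have $P_{j_0}(|\phi_j|\le C_3)\ge1/2$. Work on this event.

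If $|x_j|+|x_{j+1}|>N$, the window is bad. Otherwise, for $j+m\le k<j+2m$, let $\mathcal E_k$ be the event that (22) holds and $|x_{k+\ell}|\ge c_2TN^{-\gamma}$. Since $\ell\le m$, each $\mathcal E_k$ makes the window bad.

The vector $w_{k+1}$ is independent of $\mathcal F_k$. So Lemma 4, applied with $v=Jw_{k+1}/|w_{k+1}|$ for each value of $w_{k+1}$, and Lemma 5 give $P_j(\mathcal E_k)\ge c_*\pi_N/2$. For $k\ne k'$ we have $P_j(\mathcal E_k\cap\mathcal E_{k'})\le\pi_N^2$. Hence

$$P_j\Big(\bigcup_k\mathcal E_k\Big)\ge\tfrac12c_*m\pi_N-(m\pi_N)^2\ge\tfrac14c_*m\pi_N.$$

Thus on $\{|\phi_{j_0}|\le N\}$ the window is bad with $P_{j_0}$-probability at least $cm\pi_N$. Since $\sup_kE|\phi_k|^2<\infty$, wp1 the condition $|\phi_{j_0}|\le N$ holds for all but finitely many windows. By (23) and Lévy's lemma, infinitely many windows are bad wp1. So $\limsup k^\gamma|x_k|\ge c_2T$ wp1, and $T$ is arbitrary. ∎

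The order $q_0$ reflects a different obstacle. If the filter forgets slowly, several large observations can act before the effect of the first has been damped.

**THEOREM 3.** *Assume (4) with $\lambda>\beta$, and let $2\le q'<q_0$. For the system with $n=1$, $l=0$, $\hat a_1=0$ there is a symmetric noise law with $E|e|^{q'}<\infty$ for which algorithm (2) gives $\limsup_k|\theta_k|=\infty$ wp1.*

*Proof of Theorem 3.* Choose $q''\in(q',q_0)$ and $\varepsilon>0$ with $\varepsilon q''/2<(q_0-q'')(\beta+\lambda)/4$. Take integers $N_i$ increasing so fast that the numbers $\mathsf m_i=N_i^\varepsilon/\kappa_{N_i}$ satisfy $\mathsf m_i\ge4^i$ and $\mathsf m_{i-1}\le\log N_i$, and that $N_i>2N_{i-1}$. Let $e$ be symmetric, with $P(e^2=\mathsf m_i)=\mathsf m_i^{-q''/2}$ and the remaining mass at $e^2=1$. Then $E|e|^{q'}<\infty$.

Fix a large $i$. Put $N=N_i$ and $m=\lfloor1/P(e^2\ge\mathsf m_i)\rfloor$. Our choices give $1/\kappa_N\le m\le1/\mu_N$.

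Here $\phi_k=-e_k$. Let $\tilde z_k=(\tilde x_k,\tilde h_k)$ solve the homogeneous part of (11),

$$\tilde x_{k+1}=\tilde x_k+\kappa_k\tilde h_k,\qquad \tilde h_{k+1}=\chi_k[(1-\mu_k)\tilde h_k-\kappa_ke_k^2\tilde x_k],\qquad \tilde z_N=(0,1).$$

This solution depends only on $|e_t|$, $t\ge N$.

Take a time $j$ with $N\le j\le2N-m$, condition on $|e_t|$ for $t<j$, and let $k$ be the first index from $j$ on with $e_k^2\ge\mathsf m_i$. We claim that, with probability at least $c$,

$$k<j+m,\qquad |\tilde x_k|\ge c|\tilde z_j|,\qquad |\tilde z_{k+1}|\ge cN^\varepsilon|\tilde z_j|.\tag{24}$$

Given $k<j+m$, the variables $e_j^2,\dots,e_{k-1}^2$ are i.i.d., bounded by $\log N$, with mean $\varsigma\in[1,Ee^2]$. Let $z_t^0=(x_t^0,h_t^0)$ start from $\tilde z_j$ and solve the same recursion with $\varsigma$ in place of $e_t^2$. By Lemma 2 its transition matrices are bounded. The difference of the two solutions is a sum of orthogonal terms, so

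$$\max_{j\le t\le k}E|\tilde z_t-z_t^0|^2\le Cm\kappa_N^2\log^2N\max_{j\le t\le k}E|\tilde z_t|^2.$$

As $m\kappa_N^2\le\tau_N$, the left side is $o(|\tilde z_j|^2)$.

Again by Lemma 2, $|x_t^0|\ge c|\tilde z_j|$ for at least $cm$ indices $t\in[j,j+m)$. The geometrically distributed time $k$ is one of these with probability at least $c$. So, with probability at least $c$, both $|\tilde x_k|\ge c|\tilde z_j|$ and $|\tilde z_k|\le C|\tilde z_j|$. Since $\kappa_ke_k^2\ge N^\varepsilon/2$, claim (24) follows.

Apply (24) successively a fixed number of times, larger than $1+2/\varepsilon$. This takes $O(m)=o(N)$ steps. Hence, with probability at least $c$, we have $|\tilde x_k|\ge N^2$ for some $k\in[N,2N]$ determined by the moduli $|e_t|$, $t\ge N$.

Given $\mathcal F_{N-1}$ and all the moduli, the signs of $e_te_{t+1}$, $t\ge N-1$, are independent and symmetric. By (11), reversing only the first of these signs changes $x_k$ by $2\chi_{N-1}\kappa_{N-1}|e_{N-1}e_N\tilde x_k|\ge2\kappa_N|\tilde x_k|$ in modulus. Therefore

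$$P_{N-1}\Big(\max_{N\le k\le2N}|x_k|\ge\kappa_NN^2\Big)\ge c.$$

Since $\kappa_NN^2\to\infty$, Lévy's lemma completes the proof. ∎

## 4. Comparison of the algorithms

Theorems 2 and 3 together give the following.

**COROLLARY.** *Assume (4) and $0\le\gamma<\beta/2$. Among moment orders not below 2, the least one that guarantees $k^\gamma(\theta_k-\hat\theta)\to0$ wp1 for all systems satisfying A1 and A2 is*

$$\max\Big\{\frac{4\lambda}{\beta+\lambda},\ \frac4{2\beta+\lambda-2\gamma}\Big\}.$$

*Proof.* This order suffices by Theorem 2(a). Orders in $[2,q_0)$ fail by Theorem 3. Orders in $[q_0,q)$ fail by Theorem 2(b). ∎

Taking $\gamma=0$ and $\lambda=\beta$ slightly above $1/p$ shows that the order $4p/3$ in Theorem 1 cannot be lowered when $p>3/2$.

The first expression in the corollary increases with $\lambda$, and the second decreases. Let $\gamma=0$. If $\beta\ge2/3$, the choice $\lambda=\beta$ needs only finite variance. If $\beta<2/3$, the best exponent in (4) and the corresponding order are

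$$\lambda^*=\frac{1-2\beta+\sqrt{1+4\beta^2}}2\in(\beta,1),\qquad q^*=\frac8{1+2\beta+\sqrt{1+4\beta^2}}<4.$$

For comparison we give an elementary example for algorithm (1). Let $n=1$, $l=0$, $0<|\hat a_1|<1$ and $\tau_k=\tau_1k^{-\beta}$. Suppose that $E|e|^{q'}=\infty$ for some $q'<2/\beta$. Then $|\phi_k|\ge k^{1/q'}$ infinitely often wp1, and the error satisfies

$$x_{k+1}=(1-\tau_k\phi_k^2)x_k+\tau_k\phi_ke_{k+1}.$$

Put $\varepsilon=2/q'-\beta$ and fix an integer $n_*>\beta/\varepsilon$. At each such time $k$, with conditional probability at least $c$, the next $n_*+1$ noise values are bounded by a constant and $|x_{k+1}|\ge c\tau_k|\phi_k|$. On this event $|\phi_{k+i}|\asymp|\phi_k|$ for $i\le n_*$. Each of the next $n_*$ steps then multiplies $|x|$ by at least $ck^\varepsilon$, so $|x_{k+n_*+1}|\ge ck^{\varepsilon n_*-\beta}$. Lévy's lemma, applied along the residue classes modulo $n_*+1$, shows that the estimates are unbounded wp1.

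The table lists the moment orders for this system.

| $\beta$ | (1): all lower orders are needed | (2), $\lambda=\beta$: necessary and sufficient | (2), $\lambda=\lambda^*$: sufficient |
|---|---|---|---|
| $1/2$ | 4 | $8/3$ | 2.35 |
| $1/4$ | 8 | $16/3$ | 3.06 |
| $1/10$ | 20 | $40/3$ | 3.61 |

## 5. Conclusions

Under A1 and A2, the convergence theorem of [3] for the algorithm with filtering holds with $\max\{2,4p/3\}$ moments. For gains proportional to $k^{-\beta}$, $0<\beta<1$, a moment of order $4/(3\beta-2\gamma)$ is necessary and sufficient for the rate $o(k^{-\gamma})$ wp1, where $0\le\gamma<\beta/2$. Filtering thus enlarges the class of admissible noises. With a suitable longer memory, fourth moments give convergence for every such $\beta$.

For $\lambda>\beta$, Theorem 3 shows that $q_0$ is optimal as a moment order. It does not say that every law without this moment causes divergence. Noises of infinite variance and filters with $\lambda<\beta$ are not treated here.

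## References

[1] Benveniste A., Métivier M., Priouret P. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[2] Gadat S., Panloup F., Saadane S. Stochastic heavy ball. *Electronic Journal of Statistics*, **12** (2018), 461–529.

[3] Gondzio J. Analysis of two identification algorithms of stochastic approximation type. *Control and Cybernetics*, **15** (1986), No. 1.

[4] Gupal A. M., Bazhenov L. G. A stochastic analog of the conjugate gradient method. *Cybernetics*, **8** (1972), 138–140.

[5] Hall P., Heyde C. C. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[6] Jin Y., Zheng X., Guo L. Momentum LMS theory beyond stationarity: stability, tracking, and regret. arXiv:2602.11995 (2026).

[7] Kouritzin M. A., Sadeghi S. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. on Control and Optimization*, **53** (2015), 1484–1508.

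[8] Kushner H. J., Yin G. G. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

[9] Lauand C. K., Meyn S. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834 (2024).

[10] Liu J., Yuan Y. On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295 (2022).

[11] Ljung L. Analysis of recursive stochastic algorithms. *IEEE Trans. on Automatic Control*, **22** (1977), 551–575.

[12] Nguyen H. H., Nguyen Q., Nguyen A. D., Maguluri S. T. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580 (2026).

[13] Robbins H., Siegmund D. A convergence theorem for non negative almost supermartingales and some applications. In: *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[14] Sebbouh O., Gower R. M., Defazio A. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. arXiv:2006.07867 (2020).

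## Appendix

We prove Lemma 3. In this appendix the index $k$ is omitted, $M=M_{k+1}$, $B=B_{k+1}$, and $\iota=\mathbf 1_{\{B^2\le L_k\}}$. All estimates are for large $k$, uniformly in $f\in\mathcal C$, on the event $\{R\le C_0\bar L\}$.

There $\nu Q\le C$, which gives the comparison of $W$ with $f(V)$. Also $\nu=o(\mu)$ and $\kappa^2\le C\nu$. When $\iota=1$ we have $\nu M\le C$ and $\kappa B\le\mu^{1/4}$.

**Step 1: one step of $V$.** Let $\bar z=A_kz+r$. By (13) and (15),

$$\|\bar z\|_{k+1}^2\le(1+C\nu R)(1-c\mu)\|z\|_k^2.$$

The quadratic form defining $Q$ takes the value $Q-|\phi|^2$ at $F\phi$. Expanding the squares by means of (10) and (14), we get

$$V_{k+1}=\bar V+\Delta+\zeta^2,\qquad \bar V=\tau_{k+1}+\|\bar z\|_{k+1}^2+K\kappa_{k+1}^2(Q-|\phi|^2).$$

Here $\Delta$ collects the cross terms, and $\zeta^2=\|\xi_{k+1}\|_{k+1}^2+K\kappa_{k+1}^2\sum_{i\ge0}|F^iJw_{k+1}|^2$. Thus $E_k\Delta=0$, $|\Delta|\le2\zeta\sqrt{\bar V}$, and

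$$\zeta\le C\kappa(M+B)\sqrt V+C\kappa B+C\kappa\sqrt{KM}.\tag{25}$$

For large $k$ we have $c\mu Q\le|\phi|^2/2$, and therefore

$$\bar V\le V':=(1+C\nu R)(1-\delta)V,\qquad \delta=c\mu\Big(1-\frac\tau V\Big)+\frac{K\kappa^2|\phi|^2}{2V}.$$

Since $V\ge\tau$ and $V\ge K\kappa^2|\phi|^2$, we have $0\le\delta\le2/3$. So $V'\asymp V$, and (7) gives

$$f(V')\le(1+C\nu R-\delta/4)f(V).$$

**Step 2: choice of $K$.** Let $t=\zeta/\sqrt{V'}$. From (12), (25) and $E_kB^2\le CR$,

$$E_k\omega(t)\le o(\mu)+C\nu R+C\kappa^2(|\phi|^2+1+K)/V.$$

Apply Lemma 1 with $v=V'$, and use $\mu\tau=\kappa^2$. This gives

$$E_k[\iota f(V_{k+1})]\le f(V)\Big[1-c\mu+C\nu R+C(1+K)\frac{\kappa^2}V+\Big(C-\frac K8\Big)\frac{\kappa^2|\phi|^2}V\Big]+CE_k[\iota f(\zeta^2);t>1/4].$$

The constants so far do not depend on $K$. Fix $K=8C$, which removes the last term in the square brackets.

For any $\varepsilon\in(0,1)$, the two cases $V\ge\tau/\varepsilon$ and $V<\tau/\varepsilon$ give

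$$\kappa^2f(V)/V\le\varepsilon\mu f(V)+\varepsilon^{-S}\mu f(\tau).$$

We take $\varepsilon$ so small that the first term is absorbed by $-c\mu f(V)$.

**Step 3: large jumps.** Suppose that $\iota=1$ and $t>1/4$. Then $\zeta\ge c\sqrt V$, while $\kappa B\le\mu^{1/4}\to0$. So (25) gives

$$c\sqrt V\le\zeta\le C\max\{\kappa M\sqrt V,\kappa B\}.$$

Since $V\ge\tau$, it follows that $f(\zeta^2)\le C\mathcal J$, where

$$\mathcal J=f(\kappa^2M^2V)\mathbf 1_{\{\kappa M>c\}}+f(\kappa^2B^2)\mathbf 1_{\{\mu B^2>c\}}.$$

Together with Step 2 this proves

$$E_k[\iota f(V_{k+1})]\le(1-c\mu+C_4\nu R)f(V)+C\mu f(\tau)+CE_k[\iota\mathcal J]\tag{26}$$

for a constant $C_4$. Also $V_{k+1}\le2V'$ when $t\le1/4$, and $V_{k+1}\le25\zeta^2$ when $t>1/4$. Hence, pointwise,

$$\iota f(V_{k+1})\le Cf(V)+C\iota\mathcal J.\tag{27}$$

**Step 4: choice of $K'$.** Put $K'=4C_4$. By (10) and Young's inequality, $Q_{k+1}\le Q-|\phi|^2/2+CM$. The sequence $\nu_k$ is nonincreasing, so when $\iota=1$,

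$$e^{K'\nu_{k+1}Q_{k+1}}\le e^{K'\nu Q-2C_4\nu|\phi|^2}(1+C\nu M).$$

By (27) and the bound $\iota\nu M\le C$,

$$E_k[\iota\nu Mf(V_{k+1})]\le C\nu f(V)+CE_k[\iota\mathcal J].$$

Since $\nu=o(\mu)$,

$$1-c\mu+C_4\nu R+C\nu\le(1-c\mu/2)e^{2C_4\nu|\phi|^2}.$$

Combining the last three inequalities with (26), we obtain

$$E_k[\iota W_{k+1}]\le(1-c\mu/2)W+C\mu f(\tau)+CE_k[\iota\mathcal J].$$

Choose $c_1$ smaller than the thresholds in $\mathcal J$ and such that $(1+C)c_1\le c/2$. The variable $M$ is independent of $\mathcal F_k$, and $M\le L_k$ when $\iota=1$. So by (16) the first term of $\mathcal J$ contributes at most $Cc_1\mu f(V)\le Cc_1\mu W$. The remaining terms are bounded by $\rho_k$ for large $C_1$. This proves Lemma 3. ∎
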